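\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Superlinear convergence of a nonmonotone proximal quasi-Newton method for multiobjective optimization without strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the nonmonotone proximal BFGS algorithm for convex multiobjective composite problems in which the Hessian of each smooth term has a constant, possibly nontrivial, null space. Strong convexity, eigenvalue bounds on the BFGS matrices and the Dennis--Mor\'e criterion are not assumed. We prove that every accumulation point is weakly Pareto optimal, and that the iterates converge R-linearly under a quadratic growth condition. We then determine exactly which families of null spaces guarantee a superlinear rate when the matrices start from the identity. R-superlinear convergence is guaranteed if and only if the null spaces of codimension at least two are nested and no three null spaces are pairwise incomparable. For H\"older continuous Hessians, Q-superlinear convergence is guaranteed if and only if each null space is zero or the whole space. Initial matrices with the correct null spaces restore these rates for every family.
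\end{abstract}

\noindent\textbf{Keywords} Multiobjective optimization $\cdot$ Composite optimization $\cdot$ BFGS $\cdot$ Singular Hessian $\cdot$ Superlinear convergence

\section{Introduction}

We are concerned with multiobjective composite optimization problems (MCOPs)
\begin{equation}\tag{MCOP}
\min_{x\in\R^n} F(x)=(F_1(x),\dots,F_m(x))^T,\qquad F_j=f_j+g_j,
\end{equation}
in which $f_j$ is convex and smooth, while $g_j$ is convex and may be nonsmooth. In data fitting one typically has $f_j(x)=\varphi_j(A_jx)$ with $\nabla^2\varphi_j$ positive definite, as for least squares and logistic losses. If the $j$th data set has fewer samples than there are variables, then $\nabla^2f_j$ is singular everywhere, with null space $\ker A_j$.

Fliege and Svaiter \cite{FS00} and Fliege et al.\ \cite{FDS09} developed the multiobjective steepest descent and Newton methods. For MCOPs, Tanabe et al.\ \cite{TFY19} introduced a proximal gradient method, Ansary \cite{A23} a proximal Newton method, and Peng and Ren \cite{PR21} proximal quasi-Newton methods. Chen et al.\ \cite{CJTY23} obtained fast local rates for the proximal Newton method. Building on their analysis, Jiang \cite{J23} proposed the nonmonotone proximal quasi-Newton algorithm (NPQNA), which keeps one BFGS matrix for each objective. The main theorem of \cite{J23} asserts superlinear convergence under three hypotheses besides Hessian continuity: every $f_j$ is strongly convex, the matrices are uniformly positive definite, and they satisfy the Dennis--Mor\'e criterion \cite{DM74}.

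For smooth problems, Prudente and Souza \cite{PS22,PS24} derived this criterion for BFGS methods with Wolfe steps, provided that every objective has a positive definite Hessian at the limit. More recently, Chen and Yang \cite{CY26} proved superlinear convergence of a method for MCOPs with a single matrix. They need positive definiteness only of a weighted Hessian, but they assume unit steps and a Dennis--Mor\'e condition.

More is known for one objective. Explicit global superlinear rates are available for BFGS on smooth strongly convex functions \cite{JJM24} and for regularized proximal quasi-Newton methods \cite{WFO24}, and Lee and Wright \cite{LW26} treat damped Newton-like methods at degenerate solutions. Two works on singular Hessians are closest to ours. Griewank and Toint \cite{GT82} proved local Q-superlinear convergence of partitioned updates for smooth sums, under conditions on the initial matrices. Zhong et al.\ \cite{ZYDR14} studied $\ell_1$-regularized losses whose Hessians have a constant null space. They assume that the BFGS matrices have that same null space and are bounded and uniformly positive definite on its complement. This excludes the usual start from the identity.

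We analyze NPQNA when $N_j=\ker\nabla^2f_j(x)$ is an arbitrary subspace independent of $x$. All three hypotheses of \cite{J23} are dropped. For the rates we ask only that the limit be \emph{regular}, which is a quadratic growth condition (Definition~\ref{def:reg}). It holds, for instance, if the weighted Hessian is positive definite for every multiplier at the limit. For identity initial matrices and regular limits we obtain the following classification.
\begin{enumerate}
\item R-linear convergence holds for every family $N_1,\dots,N_m$ (Theorem~\ref{thm:lin}).
\item R-superlinear convergence holds for all problems with the given null spaces if and only if those of codimension at least two are nested and no three are pairwise incomparable (Theorems~\ref{thm:main} and~\ref{thm:neg}). Continuity of the Hessians suffices.
\item Q-superlinear convergence holds for all such problems with H\"older continuous Hessians if and only if every $N_j$ is $\{0\}$ or $\R^n$ (Corollary~\ref{cor:Q} and Theorem~\ref{thm:neg}).
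\end{enumerate}
The second statement is the main result. The obstruction that it describes does not exist for one objective. A step close to $N_1$ is modelled accurately by the first matrix, but it can damage that matrix for later steps, and several objectives can take turns in being damaged. We also show that the obstruction disappears, for every family, if the $j$th initial matrix has null space $N_j$.

Our tools include Powell's trace argument \cite{P76}, the trace--determinant function of Byrd and Nocedal \cite{BN89}, and the merit function of Tanabe et al.\ \cite{TFY20}. The idea of giving the matrices the null spaces of the Hessians comes from partitioned updating \cite{GT82}.

Section 2 collects assumptions and estimates for the subproblem. Sections 3 and 4 describe the line search and the algorithm. Section 5 proves the convergence results, and Section 6 shows that the conditions on the null spaces are necessary.

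\section{Preliminaries}

Let $\Lambda_m=\{1,\dots,m\}$, let $\Delta_m$ be the unit simplex, and let $\one=(1,\dots,1)^T$. The symbol $\preceq$ denotes the componentwise order for vectors and the semidefinite order for symmetric matrices. For $\lambda\in\Delta_m$ we write $F_\lambda=\sum_j\lambda_jF_j$, and likewise for other indexed objects. A point $x^*$ is \emph{weakly Pareto optimal} if no $x$ satisfies $F_j(x)<F_j(x^*)$ for all $j$. It is \emph{Pareto optimal} if $F(x)\preceq F(x^*)$ implies $F(x)=F(x^*)$. Convergence $x^k\to x^*$ is \emph{R-linear} if $\limsup_k\|x^k-x^*\|^{1/k}<1$, \emph{R-superlinear} if this upper limit is $0$, and \emph{Q-superlinear} if $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$. For $c\in\R^m$ put $\Lev(c)=\{x:F(x)\preceq c\}$.

The next two assumptions are in force unless stated otherwise.

\begin{assumption}\label{as:1}
Each $g_j:\R^n\to\R$ is convex, each $f_j$ is convex and twice continuously differentiable, and $\Lev(F(x^0))$ is bounded for the starting point $x^0$.
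\end{assumption}

\begin{assumption}\label{as:2}
For each $j$, the subspace $N_j=\ker\nabla^2f_j(x)$ does not depend on $x$.
\end{assumption}

The orthogonal projectors onto $N_j$ and $N_j^\perp$ are denoted by $Z_j$ and $P_j$. We shall use the standard optimality condition for a maximum of finite convex functions $\varphi_j$: if $\bar x$ minimizes $\max_j\varphi_j$, then some $\lambda\in\Delta_m$ satisfies
\begin{equation}\label{eq:kkt}
0\in\partial\varphi_\lambda(\bar x),\qquad \varphi_\lambda(\bar x)=\max_j\varphi_j(\bar x).
\end{equation}

By convexity and Assumption~\ref{as:1}, all sets $\Lev(c)$ are compact. Hence we may define
\[
U(c)=\max_{z\in\R^n}\min_{j\in\Lambda_m}\,(c_j-F_j(z)),\qquad u(x)=U(F(x)),\qquad D(x)=\operatorname{diam}\Lev(F(x)).
\]
The function $U$ is nondecreasing and $U(c+t\one)=U(c)+t$, so it is continuous. The function $u$ is the merit function of \cite{TFY20}. It is nonnegative and vanishes exactly at weakly Pareto optimal points. A point $\bar x$ attaining the maximum in $u(x)$ lies in $\Lev(F(x))$, and
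\begin{equation}\label{eq:merit}
\|\bar x-x\|\le D(x),\qquad u(x)\le F_\lambda(x)-F_\lambda(\bar x)\quad\text{for all }\lambda\in\Delta_m.
\end{equation}

\begin{definition}\label{def:reg}
A weakly Pareto optimal point $x^*$ is \emph{regular} if there is $\kappa>0$ such that, for all $c$ in a neighborhood of $F(x^*)$,
\[
\|x-z\|^2\le\kappa U(c)\quad\text{whenever }x,z\in\Lev(c).
\]
\end{definition}

For $m=1$ this is quadratic growth at a unique minimizer. Taking $c=F(x^*)$ gives $\Lev(F(x^*))=\{x^*\}$, so a regular point is Pareto optimal. By \eqref{eq:merit}, $u(x)\le\|v\|D(x)$ for $v\in\partial F_\lambda(x)$. Thus, for $x$ near a regular point,
\begin{equation}\label{eq:PL}
D(x)^2\le\kappa u(x)\le\kappa^2\|v\|^2\quad\text{for all }\lambda\in\Delta_m,\ v\in\partial F_\lambda(x).
\end{equation}

\begin{proposition}\label{prop:reg}
A weakly Pareto optimal point $x^*$ is regular in each of the following cases.
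\begin{enumerate}
\item[(a)] Every $F_j$ is strongly convex.
\item[(b)] $\bigcap_{j:\lambda_j>0}N_j=\{0\}$ for every $\lambda\in\Delta_m$ with $0\in\partial F_\lambda(x^*)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Lev(c)\ne\emptyset$ and let $x_c\in\Lev(c)$ attain $U(c)$. By \eqref{eq:kkt}, there is $\lambda=\lambda(c)$ such that $x_c$ minimizes $F_\lambda$ and $F_\lambda(x_c)=\lambda^Tc-U(c)$. Hence $F_\lambda(x)-F_\lambda(x_c)\le U(c)$ on $\Lev(c)$. If $F_{\lambda(c)}$ is $\sigma$-strongly convex on $\Lev(c)$ with $\sigma>0$ independent of $c$, then Definition~\ref{def:reg} holds with $\kappa=8/\sigma$. This settles (a).

In case (b), there is $\mu>0$ with $\nabla^2f_j\succeq\mu P_j$ on the compact set $\Lev(F(x^*)+\one)$. It therefore suffices that $P_{\lambda(c)}$ be uniformly positive definite for $c$ near $F(x^*)$. Otherwise, take limits $\lambda$ of $\lambda(c)$ and $\bar x$ of $x_c$ along a suitable sequence $c\to F(x^*)$. Then $P_\lambda$ is singular, $\bar x$ minimizes $F_\lambda$, and $F_\lambda(\bar x)=F_\lambda(x^*)$. So $0\in\partial F_\lambda(x^*)$, contrary to (b).
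\end{proof}

Two subspaces are \emph{comparable} if one contains the other.

\begin{definition}\label{def:nested}
A family of subspaces of $\R^n$ is \emph{almost nested} if
\begin{enumerate}
\item[(i)] any two members of codimension at least two are comparable, and
\item[(ii)] no three members are pairwise incomparable.
\end{enumerate}
\end{definition}

For example, the null spaces are almost nested if each $f_j$ is strongly convex, affine, or a loss $\varphi_j(Ax)$ as in the introduction with one common matrix $A$.

Given $x$ and matrices $B_j\succeq0$, the search direction is a solution of
\begin{equation}\label{eq:sub}
\min_{d\in\R^n}\max_{j\in\Lambda_m}Q_j(d),\qquad
Q_j(d)=\nabla f_j(x)^Td+\tfrac12d^TB_jd+g_j(x+d)-g_j(x).
\end{equation}
Its optimal value $\theta$ is nonpositive. The next lemma and Section 3 do not use Assumption~\ref{as:2}.

\begin{lemma}\label{lem:model}
Let $d$ solve \eqref{eq:sub}, and let $\lambda$ be a multiplier as in \eqref{eq:kkt}.
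\begin{enumerate}
\item[(a)] For each $j$ and $t\in[0,1]$ there is $\tilde x\in[x,x+td]$ with
\[
F_j(x+td)-F_j(x)\le t\theta-\tfrac t2d^TB_jd+\tfrac{t^2}2d^T\nabla^2f_j(\tilde x)d.
\]
\item[(b)] $\nabla f_\lambda(x+d)-\nabla f_\lambda(x)-B_\lambda d\in\partial F_\lambda(x+d)$.
\item[(c)] $|\theta|\le-v^Td$ for all $\lambda'\in\Delta_m$ and $v\in\partial F_{\lambda'}(x)$.
\item[(d)] If $\beta\ge0$ and $\|B_jd\|^2\le\beta\,d^TB_jd$ for all $j$, then $u(x)\le|\theta|+\sqrt{2\beta|\theta|}\,D(x)$.
\end{enumerate}
In particular, $\theta=0$ if and only if $u(x)=0$.
\end{lemma}

\begin{proof}
Part (a) follows from Taylor's formula, convexity of $g_j$, and $Q_j(d)\le\theta$. By \eqref{eq:kkt}, $\xi=-\nabla f_\lambda(x)-B_\lambda d\in\partial g_\lambda(x+d)$, which is (b). Part (c) holds because $\theta\ge Q_{\lambda'}(d)\ge v^Td$.

For (d), add the gradient inequality for $f_\lambda$ at $x$ to the subgradient inequality for $\xi$, and use $Q_\lambda(d)=\theta$. This gives
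\[
F_\lambda(z)-F_\lambda(x)\ge\theta+\tfrac12d^TB_\lambda d-(B_\lambda d)^T(z-x)\quad\text{for all }z.
\]
The choice $z=x$ yields $d^TB_\lambda d\le2|\theta|$, so $\|B_\lambda d\|^2\le\sum_j\lambda_j\|B_jd\|^2\le2\beta|\theta|$. Now take $z=\bar x$ from \eqref{eq:merit}. The last assertion follows from (a) and (d).
\end{proof}

\section{Nonmonotone Line Search}

As in \cite{J23}, we use the rule of Zhang and Hager \cite{ZH04} in the multiobjective form of \cite{MFY19}. Fix $\rho,\tau\in(0,1)$ and $\eta_{\max}\in[0,1)$, and set $q_0=1$, $C^0=F(x^0)$. Let $d^k$ solve \eqref{eq:sub} at $x^k$, with value $\theta_k<0$ and multiplier $\lambda^k$. The step size $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that
\begin{equation}\label{eq:ls}
F(x^k+\alpha d^k)\preceq C^k+\tau\alpha\theta_k\one.
\end{equation}
With any $\eta_k\in[0,\eta_{\max}]$, one then sets
\begin{equation}\label{eq:C}
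x^{k+1}=x^k+\alpha_kd^k,\qquad q_{k+1}=\eta_kq_k+1,\qquad C^{k+1}=C^k+\frac{F(x^{k+1})-C^k}{q_{k+1}}.
\end{equation}
The monotone Armijo rule is the case $\eta_{\max}=0$.

\begin{lemma}\label{lem:ls}
The step sizes are well defined, and $F(x^k)\preceq C^k\preceq F(x^0)$. If the sequence is infinite, then it is bounded, $F(x^k)$ converges, and $\sum_k\alpha_k|\theta_k|<\infty$. If it has a regular accumulation point, then it converges to that point.
\end{lemma}

\begin{proof}
If $F(x^k)\preceq C^k$, then \eqref{eq:ls} holds for small $\alpha$ by Lemma~\ref{lem:model}(a). Since $1\le q_{k+1}\le1/(1-\eta_{\max})$, we obtain
\[
F(x^{k+1})\preceq C^{k+1}\preceq C^k-(1-\eta_{\max})\tau\alpha_k|\theta_k|\one.
\]
By induction the iterates stay in the compact set $\Lev(F(x^0))$. So $C^k$ decreases to a finite limit and the series converges. As $F(x^{k+1})-C^k=q_{k+1}(C^{k+1}-C^k)\to0$, the values $F(x^k)$ converge too. If $x^*$ is a regular accumulation point, all accumulation points therefore lie in $\Lev(F(x^*))=\{x^*\}$.
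\end{proof}

\section{Nonmonotone proximal quasi-Newton method for MCOPs}

\noindent\textbf{Algorithm 1} (NPQNA \cite{J23}, with first trial step $1$).
\begin{description}
\item[Step 1] Choose $x^0$, the parameters of Section 3, and $B_j^0\succeq0$ with $\ker B_j^0\subset N_j$. Set $k=0$.
\item[Step 2] Compute a solution $d^k$ and the value $\theta_k$ of \eqref{eq:sub} with $x=x^k$ and $B_j=B_j^k$.
\item[Step 3] Stop if $\theta_k=0$.
\item[Step 4] Determine $\alpha_k$, $x^{k+1}$, $q_{k+1}$ and $C^{k+1}$ by \eqref{eq:ls} and \eqref{eq:C}.
\item[Step 5] With $s^k=x^{k+1}-x^k$ and $y_j^k=\nabla f_j(x^{k+1})-\nabla f_j(x^k)$, set
\begin{equation}\label{eq:bfgs}
B_j^{k+1}=B_j^k-\frac{B_j^ks^k(s^k)^TB_j^k}{(s^k)^TB_j^ks^k}+\frac{y_j^k(y_j^k)^T}{(y_j^k)^Ts^k},
\end{equation}
where a fraction with zero denominator is read as zero. Increase $k$ and go to Step 2.
\end{description}

We call the index $j$ \emph{matched} if $\ker B_j^0=N_j$. The choice $B_j^0=I$ of \cite{J23} is always allowed, and it is matched only when $N_j=\{0\}$. Matched choices are $\nabla^2f_j(x^0)$ and, for the losses in the introduction, $A_j^TA_j$.

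\begin{remark}
In \cite{J23} the whole update is skipped when $(y_j^k)^Ts^k\le0$. This never happens for strongly convex $f_j$, so the two rules agree in the setting analyzed there. For singular Hessians, our convention preserves the secant equation $B_j^{k+1}s^k=y_j^k$. Skipping would keep $B_j^k=I$ forever if $f_j$ is affine.
\end{remark}

We have $y_j^k=G_j^ks^k$, where $G_j^k=\int_0^1\nabla^2f_j(x^k+ts^k)\,dt$ has null space $N_j$. Thus $y_j^k\in N_j^\perp$, and $(y_j^k)^Ts^k=0$ exactly when $s^k\in N_j$. The next lemma shows that a Schur complement of $B_j^k$ follows an ordinary BFGS recursion on $N_j^\perp$.

\begin{lemma}\label{lem:schur}
Algorithm 1 is well defined, and $B_j^k\succeq0$, $\ker B_j^k\subset N_j$ for all $k$. The formula
\begin{equation}\label{eq:S}
a^T(S_j^k)^{-1}a=\sup_{x\in\R^n}\{2a^Tx-x^TB_j^kx\},\qquad a\in N_j^\perp,
\end{equation}
defines a positive definite operator $S_j^k$ on $N_j^\perp$ with $(P_jx)^TS_j^kP_jx\le x^TB_j^kx$ for all $x$. If $P_js^k=0$, then $S_j^{k+1}=S_j^k$. Otherwise $S_j^{k+1}$ is the BFGS update of $S_j^k$ with the pair $(P_js^k,y_j^k)$.
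\end{lemma}

\begin{proof}
Assume that $B_j^k\succeq0$ and $\ker B_j^k\subset N_j$ for all $j$. If the closed convex set $\{d:\max_jQ_j(d)\le0\}$ were unbounded, it would contain a ray $\{td:t\ge0\}$. Since $g_j$ has an affine minorant, $d^TB_j^kd=0$, and so $d\in N_j$ for all $j$. Then $F_j(x^k+td)-F_j(x^k)=Q_j(td)\le0$ for $t\ge0$, contradicting Assumption~\ref{as:1}. Hence \eqref{eq:sub} is solvable.

Drop the indices. For $B\succeq0$, the supremum in \eqref{eq:S} is finite for all $a\in N^\perp$ exactly when $\ker B\subset N$. It then equals $a^TB^\dagger a$, with $B^\dagger$ the pseudoinverse, and this is positive for $a\ne0$. Taking $a=SPx$ in \eqref{eq:S} gives $(Px)^TSPx\le x^TBx$.

The updated matrix satisfies
\[
x^TB_+x=\min_{t\in\R}\,(x-ts)^TB(x-ts)+\frac{(y^Tx)^2}{y^Ts}\ge0.
\]
If $s\in N$, the last term is absent and $a^Ts=0$, so the supremum in \eqref{eq:S} does not change. Otherwise substitute $x=x'+ts$ and $r=t+y^Tx'/y^Ts$, and maximize over $x'$ and $r$ separately. The supremum for $B_+$ equals
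\[
\Big(a-\frac{a^Ts}{y^Ts}y\Big)^TS^{-1}\Big(a-\frac{a^Ts}{y^Ts}y\Big)+\frac{(a^Ts)^2}{y^Ts}.
\]
Since $a,y\in N^\perp$, we may replace $s$ by $Ps$, and this is the inverse BFGS formula. In both cases the supremum is finite, so $\ker B_+\subset N$.
\end{proof}

\section{Convergence Analysis}

If Algorithm 1 stops, it has found a weakly Pareto optimal point. From now on the sequence is infinite, so that $s^k\ne0$ and $u_k:=u(x^k)>0$. Fix an accumulation point $x^*$ and put $H_j=\nabla^2f_j(x^*)$. Let $\Omega$ be a compact convex set containing all points $x^k$ and $x^k+s^k/\rho$. There are $0<\mu\le L$ with
\[
\mu P_j\preceq\nabla^2f_j(x)\preceq LP_j,\qquad x\in\Omega,\ j\in\Lambda_m.
\]
The letter $M$ denotes constants that do not depend on the iteration index.

Let $\hat s^k=s^k/\|s^k\|$. Omitting the indices $j,k$, we define
\begin{gather*}
E=(B-H)\hat s,\qquad e=\|E\|,\qquad p=\|P\hat s\|,\qquad b=\hat s^TB\hat s,\qquad h=\hat s^TH\hat s,\\
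\beta=\frac{\|B\hat s\|^2}{b},\qquad \zeta=\frac{\|ZB\hat s\|^2}{b},\qquad \pi=\frac{\hat s^TBH^\dagger B\hat s}{b},\qquad \omega=\min\Big\{1,\frac bh\Big\}.
\end{gather*}
Here $\beta=\zeta=\pi=0$ if $b=0$, and $\omega=1$ if $h=0$. Lemma~\ref{lem:schur} gives $\omega>0$. With indices we write $E_{j,k}$, $e_{j,k}$, and so on. The Dennis--Mor\'e criterion is the statement $e_{j,k}\to0$ for all $j$. Finally, put
\[
\beta_k=\max_j\beta_{j,k},\quad \omega_k=\min_j\omega_{j,k},\quad \phi(t)=t-1-\log t,\quad \Sigma_K=1+\sum_{k<K}\max_j\|G_j^k-H_j\|.
\]

\begin{lemma}\label{lem:mat}
The following statements hold for every $j$.
\begin{enumerate}
\item[(a)] $\sum_{k<K}\beta_{j,k}\le M+LK$, \ $\sum_k\zeta_{j,k}<\infty$, \ and \ $\sum_{k<K}\pi_{j,k}\le K+M\Sigma_K$.
\item[(b)] $\sum_{k<K}\phi(\omega_{j,k})\le M\Sigma_K$.
\item[(c)] If $j$ is matched, then $\sum_{k<K}\min\{1,e_{j,k}^2\}\le M\Sigma_K$.
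\item[(d)] At every iteration,
\[
\sqrt b\le\sqrt{h\pi}+\sqrt\zeta,\qquad e\le(L+\beta)p+\sqrt{\beta\zeta},\qquad \|ZE\|\le\sqrt{\beta\zeta}.
\]
\item[(e)] If $N_j$ is a hyperplane, then $p_{j,k-1}e_{j,k}\le\|G_j^{k-1}-H_j\|+2\|Z_jE_{j,k}\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $j$. When $y\ne0$ we have $\|y\|^2\le Ly^Ts$ and $y^TG^\dagger y=y^Ts$. Moreover $\|G^\dagger-H^\dagger\|\le\|G-H\|/\mu^2$, because $G$ and $H$ have the same null space. Therefore
\begin{equation}\label{eq:noise}
\Big|\frac{y^TH^\dagger y}{y^Ts}-1\Big|+\Big|\log\frac{y^Ts}{s^THs}\Big|\le M\|G-H\|.
\end{equation}

(a) For $W\succeq0$, the update \eqref{eq:bfgs} gives
\[
\tr(WB_+)=\tr(WB)-\frac{s^TBWBs}{s^TBs}+\frac{y^TWy}{y^Ts}.
\]
Sum this identity for $W=I$, $Z$ and $H^\dagger$, and use $\tr(WB)\ge0$, $Zy=0$ and \eqref{eq:noise}.

(b) Following \cite{BN89}, consider $\Psi(S)=\tr(H^{-1}S)-\log\det(H^{-1}S)\ge0$, with all operators acting on $N^\perp$. Iterations with $z:=Ps=0$ leave $S$ unchanged and have $\omega=1$. For the others put
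\[
t=\frac{z^TSz}{z^THz},\qquad \chi=\frac{z^TSH^{-1}Sz}{z^TSz},\qquad \delta=\chi-t+\phi(t).
\]
The Cauchy--Schwarz inequality gives $\chi\ge t$. By Lemma~\ref{lem:schur}, $\det S_+=\det S\cdot y^Tz/z^TSz$, and
\[
\Psi(S_+)-\Psi(S)=-\delta+\Big(\frac{y^TH^{-1}y}{y^Tz}-1\Big)-\log\frac{y^Tz}{z^THz}.
\]
Hence $\sum_{k<K}\delta_k\le M\Sigma_K$ by \eqref{eq:noise}. Lemma~\ref{lem:schur} also gives $\min\{1,t\}\le\omega\le1$, so $\phi(\omega)\le\phi(t)\le\delta$.

(c) The relation $BZ=0$ is preserved by \eqref{eq:bfgs}. Thus $S$ is the restriction of $B$ to $N^\perp$, and $e=0$ if $z=0$. Otherwise
\[
e^2\le L^2\,\frac{z^T(S-H)H^{-1}(S-H)z}{z^THz}=L^2\big(t(\chi-t)+(t-1)^2\big).
\]
If $\delta\le1$, then $t\le4$ and $(t-1)^2\le8\phi(t)$, so $e^2\le8L^2\delta$. In all cases $\min\{1,e^2\}\le M\delta$.

(d) Write $b=(P\hat s)^TB\hat s+(Z\hat s)^TB\hat s$. The first term is at most $\sqrt{h\pi b}$, and also at most $p\sqrt{\beta b}$. The second is at most $\sqrt{\zeta b}$. This proves the first inequality, as well as $\sqrt b\le p\sqrt\beta+\sqrt\zeta$. The second inequality follows from $e\le\sqrt{\beta b}+Lp$. The third follows from $\|ZE\|=\sqrt{\zeta b}$ and $b\le\beta$.

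(e) The secant equation gives $(\hat s^{k-1})^TE_k=(\hat s^{k-1})^T(G^{k-1}-H)\hat s^k$. Since $P$ has rank one,
\[
p_{k-1}\|PE_k\|=|(\hat s^{k-1})^TPE_k|\le\|G^{k-1}-H\|+\|ZE_k\|.
\]
It remains to use $e_k\le\|PE_k\|+\|ZE_k\|$.
\end{proof}

Global convergence needs no growth condition.

\begin{theorem}\label{thm:glob}
The sequence generated by Algorithm 1 satisfies $u_k\to0$. Hence all its accumulation points are weakly Pareto optimal.
\end{theorem}

\begin{proof}
For $\tilde x\in\Omega$,
\[
(d^k)^T\nabla^2f_j(\tilde x)d^k\le\frac L\mu(d^k)^TH_jd^k\le\frac{L}{\mu\omega_k}(d^k)^TB_j^kd^k.
\]
By Lemma~\ref{lem:model}(a), it follows that $F(x^k+td^k)\preceq F(x^k)+t\theta_k\one$ whenever $0\le t\le\mu\omega_k/L$ and $x^k+td^k\in\Omega$. If $\alpha_k<1$, the trial step $\alpha_k/\rho$ gave a point of $\Omega$ and was rejected, so it exceeds $\mu\omega_k/L$. In all cases $\alpha_k\ge t_k:=\rho\mu\omega_k/L$. The point $x^k+t_kd^k$ then lies in $\Omega$, and hence in $\Lev(F(x^k))$. We have shown that
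\begin{equation}\label{eq:step}
\alpha_k\ge\frac{\rho\mu\omega_k}{L},\qquad \|d^k\|\le\frac{L\,D(x^k)}{\rho\mu\omega_k}.
\end{equation}
Since $\Sigma_K=O(K)$, Lemma~\ref{lem:mat}(a),(b) provides a subsequence on which $\beta_k+\phi(\omega_k)$ is bounded. Along it $\alpha_k$ is bounded away from zero, so $\theta_k\to0$ by Lemma~\ref{lem:ls}, and $u_k\to0$ by Lemma~\ref{lem:model}(d). The whole sequence $u_k=U(F(x^k))$ converges because $F(x^k)$ does.
\end{proof}

The rate estimates hold for most iterations rather than for all, and the following notation expresses this. Fix an infinite set $\mathcal K\subset\mathbb N$. For a sequence $a_k$, possibly with infinite values, let
\[
\varrho(R)=\limsup_{K\to\infty,\ K\in\mathcal K}\frac1K\,\#\{k<K:|a_k|>R\}.
\]
We write $a_k=o_P(1)$ if $\varrho(R)=0$ for all $R>0$, and $a_k=O_P(1)$ if $\varrho(R)\to0$ as $R\to\infty$. These are convergence to zero and boundedness in probability, for an index drawn uniformly from $\{0,\dots,K-1\}$. So the usual rules apply, such as $O_P(1)\,o_P(1)=o_P(1)$. Both properties survive a shift of the index, and changes on a set of indices whose proportion tends to zero. By Markov's inequality, a nonnegative sequence is $O_P(1)$ if its averages are bounded, and $o_P(1)$ if they tend to zero. We take $\mathcal K=\mathbb N$ unless another set is specified.

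Suppose that $x^*$ is regular. Then $x^k\to x^*$ by Lemma~\ref{lem:ls}, so $\Sigma_K=o(K)$. For every $\mathcal K$, Lemma~\ref{lem:mat} gives
\begin{equation}\label{eq:typ}
\beta_k=O_P(1),\quad \omega_k=1+o_P(1),\quad \|Z_jE_{j,k}\|=o_P(1),\quad e_{j,k}\le O_P(1)\,p_{j,k}+o_P(1).
\end{equation}
Call $k$ a \emph{descent index} if $F(x^k+d^k)\preceq F(x^k)+\tau\theta_k\one$. At such an index, $\alpha_k=1$ and $u_{k+1}\le u_k-\tau|\theta_k|$. The next lemma limits the increases that the nonmonotone search can cause.

\begin{lemma}\label{lem:desc}
Let $x^*$ be regular. For all large $k$,
\begin{equation}\label{eq:basic}
\|s^k\|^2\le\|d^k\|^2\le\frac{Mu_k}{\omega_k^2},\qquad u_k\le2(1+\kappa\beta_k)|\theta_k|.
\end{equation}
All but $o(K)$ of the indices $k<K$ are descent indices, and
\begin{equation}\label{eq:up}
\sum_{k<K}\log^+\frac{u_{k+1}}{u_k}=o(K),\qquad\text{where }\log^+t=\max\{0,\log t\}.
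\end{equation}
\end{lemma}

\begin{proof}
The first estimate follows from \eqref{eq:step} and \eqref{eq:PL}. For the second, Lemma~\ref{lem:model}(d) and \eqref{eq:PL} give
\[
u_k\le|\theta_k|+\sqrt{2\kappa\beta_k|\theta_k|u_k}\le(1+\kappa\beta_k)|\theta_k|+\tfrac12u_k.
\]
With \eqref{eq:typ}, we obtain $\|d^k\|=o_P(1)$ and $\|d^k\|^2=O_P(1)|\theta_k|$. Let $\epsilon_k$ be the maximum of $\|\nabla^2f_j(x)-H_j\|$ over $j$ and $x\in[x^k,x^k+d^k]$. Then $\epsilon_k=o_P(1)$. Since $h-b\le L(1-\omega)$, Lemma~\ref{lem:model}(a) yields
\[
F_j(x^k+d^k)-F_j(x^k)\le\theta_k+\tfrac12\big(L(1-\omega_k)+\epsilon_k\big)\|d^k\|^2=\theta_k+o_P(1)|\theta_k|.
\]
As $\tau<1$, the proportion of descent indices tends to one.

Descent indices contribute nothing to \eqref{eq:up}. At any other large index, Lemma~\ref{lem:model}(a) gives $u_{k+1}\le u_k+\frac L2\|s^k\|^2\le Mu_k/\omega_k^2$. Because $\log(1/\omega)\le1+\phi(\omega)$, such an index contributes at most $M+2\phi(\omega_k)$. There are $o(K)$ of them, and $\sum_{k<K}\phi(\omega_k)=o(K)$ by Lemma~\ref{lem:mat}(b).
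\end{proof}

\begin{theorem}\label{thm:lin}
If the sequence generated by Algorithm 1 has a regular accumulation point $x^*$, then it converges R-linearly to the Pareto optimal point $x^*$, and
\begin{equation}\label{eq:root}
\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\limsup_{k\to\infty}u_k^{1/(2k)}<1.
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:mat}(a) and~\ref{lem:desc}, at least $K/2-o(K)$ indices $k<K$ are descent indices with $\beta_k\le2mL$. By \eqref{eq:basic}, each large one satisfies
\[
u_{k+1}\le\Big(1-\frac{\tau}{2+4\kappa mL}\Big)u_k.
\]
Together with \eqref{eq:up}, this proves the strict inequality. Next, $\log(1/\omega_k)\le1+\phi(\omega_k)=o(k)$, so $\|s^k\|^2\le\exp(o(k))\,u_k$. The first inequality follows from $\|x^k-x^*\|\le\sum_{i\ge k}\|s^i\|$.
\end{proof}

By \eqref{eq:typ}, the error $e_{j,k}$ is usually small when the step is close to $N_j$. We now show that it is also usually small if such steps are rare.

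\begin{lemma}\label{lem:away}
Let $x^*$ be regular and let $\mathcal K$ be arbitrary. If $1/p_{j,k}=O_P(1)$, then $e_{j,k}=o_P(1)$.
\end{lemma}

\begin{proof}
Drop the indices. Since $\mu p^2\le h\le L$, we have $1/h=O_P(1)$. Lemma~\ref{lem:mat}(d) and $\zeta\to0$ give
\begin{equation}\label{eq:sandwich}
1+o_P(1)=\sqrt\omega\le\sqrt{b/h}\le\sqrt\pi+o_P(1).
\end{equation}
Thus $\max\{0,1-\pi\}$ is $o_P(1)$. It is also bounded by $1$, so its averages tend to zero along $\mathcal K$. By Lemma~\ref{lem:mat}(a), the averages of $\pi-1$ are at most $o(1)$. Since $|\pi-1|=(\pi-1)+2\max\{0,1-\pi\}$, we conclude that $\pi=1+o_P(1)$. Then \eqref{eq:sandwich} gives $b=h+o_P(1)$, and so
\[
E^TH^\dagger E=\pi b-2\hat s^TPB\hat s+h=(\pi-1)b+(h-b)+2\hat s^TZE=o_P(1).
\]
Finally, $e^2\le L\,E^TH^\dagger E+\|ZE\|^2=o_P(1)$.
\end{proof}

We come to the main theorem.

\begin{theorem}\label{thm:main}
Suppose that the subspaces $N_j$ with unmatched index $j$ form an almost nested family. If the sequence generated by Algorithm 1 has a regular accumulation point $x^*$, then it converges to $x^*$ R-superlinearly.
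\end{theorem}

\begin{proof}
By \eqref{eq:root}, it suffices to prove $u_k^{1/k}\to0$. Suppose instead that $u_K\ge\exp(-MK)$ for all $K$ in an infinite set $\mathcal K$. We use the symbols $o_P$ and $O_P$ with this set.

\emph{Step 1: the errors are rarely all small.} By \eqref{eq:up},
\[
\sum_{k<K}\log^+\frac{u_k}{u_{k+1}}=\log\frac{u_0}{u_K}+o(K)\le MK+o(K),\qquad K\in\mathcal K.
\]
Hence $u_k/u_{k+1}=O_P(1)$. With \eqref{eq:typ} and \eqref{eq:basic}, this gives
\begin{equation}\label{eq:scale}
\|s^{k-1}\|=O_P(1)\sqrt{u_k},\qquad \|d^k\|=O_P(1)\sqrt{u_k},\qquad u_k=O_P(1)|\theta_k|.
\end{equation}
Put $v^{k+1}=\sum_j\lambda_j^k(G_j^k-B_j^k)s^k$, so that
\begin{equation}\label{eq:v}
\frac{v^{k+1}}{\|s^k\|}=-\sum_j\lambda_j^kE_{j,k}+o(1).
\end{equation}
By Lemma~\ref{lem:desc} we may restrict attention to those $k$ for which both $k-1$ and $k$ are descent indices. For them, Lemma~\ref{lem:model}(b) gives $v^k\in\partial F_{\lambda^{k-1}}(x^k)$ and $v^{k+1}\in\partial F_{\lambda^k}(x^{k+1})$. Now $u_{k+1}\le\kappa\|v^{k+1}\|^2$ by \eqref{eq:PL}. In view of \eqref{eq:scale} and \eqref{eq:v},
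\begin{equation}\label{eq:large}
1\le O_P(1)\max_je_{j,k}+o_P(1).
\end{equation}

We shall contradict \eqref{eq:large} by proving $e_{j,k}=o_P(1)$ for every $j$. For matched indices this follows from Lemma~\ref{lem:mat}(c). Number the objectives so that the matched ones come first and the others follow in order of nondecreasing $\dim N_j$. Let $i$ be unmatched, and assume that $e_{j,k}=o_P(1)$ for all $j<i$. It suffices to prove
\begin{equation}\label{eq:goal}
1\le O_P(1)\,p_{i,k}+o_P(1).
\end{equation}
Indeed, this implies $1/p_{i,k}=O_P(1)$, and Lemma~\ref{lem:away} then completes the induction.

\emph{Step 2: null spaces that contain $N_i$.} Let $J=\{j>i:N_j\not\supset N_i\}$. If $j\ge i$ and $j\notin J$, then $p_{j,k}\le p_{i,k}$. So \eqref{eq:large}, \eqref{eq:typ} and the induction hypothesis give
\begin{equation}\label{eq:J}
1\le O_P(1)\Big(p_{i,k}+\sum_{j\in J}e_{j,k}\Big)+o_P(1).
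\end{equation}
If $J=\emptyset$, this is \eqref{eq:goal}.

\emph{Step 3: the remaining hyperplane.} Let $J\ne\emptyset$. For $j\in J$ we have $\dim N_j\ge\dim N_i$, so $N_j$ and $N_i$ are incomparable. By Definition~\ref{def:nested}(i), $N_j$ is a hyperplane. By Definition~\ref{def:nested}(ii), it is the same hyperplane for all $j\in J$. Denote the common value of $p_{j,k}$, $j\in J$, by $\bar p_k$. Lemma~\ref{lem:mat}(e) gives $\bar p_{k-1}e_{j,k}=o_P(1)$ for $j\in J$. Multiplying \eqref{eq:J} by $\bar p_{k-1}\le1$, we find
\begin{equation}\label{eq:prev}
\bar p_{k-1}\le O_P(1)\,p_{i,k}+o_P(1).
\end{equation}

Next we bound $\|Z_iE_{j,k-1}\|$ for each $j$. For $j<i$ it is $o_P(1)$ by the induction hypothesis. If $N_j\supset N_i$, it is at most $\|Z_jE_{j,k-1}\|=o_P(1)$. For $j\in J$ it is at most $e_{j,k-1}\le O_P(1)\bar p_{k-1}+o_P(1)$. Thus \eqref{eq:v}, \eqref{eq:prev} and \eqref{eq:typ} yield
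\[
\|Z_iv^k\|\le\big(O_P(1)\,p_{i,k}+o_P(1)\big)\|s^{k-1}\|,\qquad \|v^k\|=O_P(1)\|s^{k-1}\|.
\]
By Lemma~\ref{lem:model}(c),
\[
|\theta_k|\le|(v^k)^Td^k|\le\big(p_{i,k}\|v^k\|+\|Z_iv^k\|\big)\|d^k\|\le\big(O_P(1)\,p_{i,k}+o_P(1)\big)\|s^{k-1}\|\,\|d^k\|.
\]
Finally, $\|s^{k-1}\|\,\|d^k\|=O_P(1)|\theta_k|$ by \eqref{eq:scale}. Dividing by $|\theta_k|$ proves \eqref{eq:goal}.
\end{proof}

For Q-superlinear convergence we first extend the Dennis--Mor\'e theorem of \cite{J23}.

\begin{theorem}\label{thm:DM}
Assume only Assumption~\ref{as:1}. Let $\{x^k\}$ be an infinite sequence generated by \eqref{eq:sub}--\eqref{eq:C} with arbitrary matrices $B_j^k\succeq0$, and let $x^*$ be a regular accumulation point. If
\[
\|(B_j^k-\nabla^2f_j(x^*))d^k\|=o(\|d^k\|),\qquad j\in\Lambda_m,
\]
then $\alpha_k=1$ for all large $k$, and $x^k\to x^*$ Q-superlinearly.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ls}, $x^k\to x^*$, so $0<u_k\to0$. Let $t_k=\min\{1,2\sqrt{\kappa u_k}/\|d^k\|\}$ and $z^k=t_kd^k$. Then $z^k\to0$. Lemma~\ref{lem:model}(a), together with $t_k^2\le t_k$ and the hypothesis, gives
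\[
F(x^k+z^k)\preceq F(x^k)+\epsilon_k\|z^k\|^2\one,\qquad 0\le\epsilon_k\to0.
\]
Apply Definition~\ref{def:reg} with $c$ equal to the right-hand side. We get $\|z^k\|^2\le\kappa(u_k+\epsilon_k\|z^k\|^2)$, so $\|z^k\|^2\le2\kappa u_k$ for large $k$. This forces $t_k=1$, and thus $\|d^k\|^2\le2\kappa u_k$.

Consequently $F_j(x^k+d^k)-F_j(x^k)=Q_j(d^k)+o(u_k)$ for all $j$. Moreover, the subgradient $v^{k+1}\in\partial F_{\lambda^k}(x^k+d^k)$ from Lemma~\ref{lem:model}(b) is $o(\|d^k\|)$. By \eqref{eq:merit} and \eqref{eq:PL},
\[
u_k\le F_{\lambda^k}(x^k)-F_{\lambda^k}(x^k+d^k)+\|v^{k+1}\|\big(\|d^k\|+D(x^k)\big)=|\theta_k|+o(u_k).
\]
Hence $F_j(x^k+d^k)-F_j(x^k)\le\theta_k+o(|\theta_k|)\le\tau\theta_k$ for large $k$. From then on $\alpha_k=1$ and $F(x^k)$ decreases, so $x^*\in\Lev(F(x^{k+1}))$. Now \eqref{eq:PL} gives
\[
\|x^{k+1}-x^*\|\le D(x^{k+1})\le\kappa\|v^{k+1}\|=o\big(\|x^{k+1}-x^*\|+\|x^k-x^*\|\big),
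\]
which is the assertion.
\end{proof}

\begin{remark}
If all $f_j$ are strongly convex, then Theorem~\ref{thm:glob} and Proposition~\ref{prop:reg}(a) provide a regular accumulation point. So Theorem~\ref{thm:DM} contains the superlinear convergence assertion of \cite{J23}. The argument there takes $F(x^*)\preceq F(x^k)$ as given. This is not automatic for a nonmonotone search, and above it is derived for large $k$.
\end{remark}

\begin{corollary}\label{cor:Q}
Suppose that each index $j$ is matched or has $N_j=\R^n$. If the sequence generated by Algorithm 1 has a regular accumulation point $x^*$ at which the Hessians are H\"older continuous, then it converges to $x^*$ Q-superlinearly.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:lin} and H\"older continuity, $\Sigma_K$ is bounded. So $e_{j,k}\to0$ for matched $j$ by Lemma~\ref{lem:mat}(c). If $N_j=\R^n$, then $p_{j,k}=0$ and $\beta_{j,k}=\zeta_{j,k}$, so $e_{j,k}\le\zeta_{j,k}\to0$ by Lemma~\ref{lem:mat}(a),(d). Apply Theorem~\ref{thm:DM}.
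\end{proof}

\section{Worst-Case Examples}

This section shows that, for identity initial matrices, the conditions on the null spaces in Theorem~\ref{thm:main} and Corollary~\ref{cor:Q} cannot be weakened.

\begin{theorem}\label{thm:neg}
Let $N_1,\dots,N_m$ be subspaces of $\R^n$, let $B_j^0=I$ for all $j$, and fix any line search parameters.
\begin{enumerate}
\item[(a)] Suppose that the family is not almost nested. Then there are convex quadratics $f_j$ with $\ker\nabla^2f_j=N_j$, finite convex functions $g_j$, and a point $x^0$ with the following properties. Every $F_j$ is strongly convex. Algorithm 1 takes unit steps and converges to the regular Pareto optimal point $0$, and $\inf_k\|x^{k+1}\|/\|x^k\|>0$.
\item[(b)] Suppose that some $N_j$ differs from both $\{0\}$ and $\R^n$. Then the same holds with the last property replaced by $\limsup_k\|x^{k+1}\|/\|x^k\|>0$.
\end{enumerate}
\end{theorem}

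For quadratic $f_j$, the BFGS matrices depend only on the lines spanned by the steps. We shall first prescribe these lines, and then construct functions $g_j$ that make the algorithm follow them.

Let $V$ be a subspace with orthogonal projector $\Pi$. Let $J\subset\Lambda_m$ be a set of indices for which $V\cap N_j=\R\nu_j$ with $\|\nu_j\|=1$, and put $T_j=\Pi-\nu_j\nu_j^T$. We take $f_j(x)=\frac12x^TH_jx$, where $H_j\succeq0$, $\ker H_j=N_j$, and
\[
\Pi H_j\Pi=T_j\quad\text{for }j\in J.
\]
To obtain such a matrix, extend $V\cap\nu_j^\perp$ to a complement of $N_j$. If $Y$ is the projection onto this complement along $N_j$, then $H_j=Y^TY$ works.

Let $z^k\in V$ be unit vectors, none parallel to any $\nu_j$. Generate $B_j^k$ from $I$ by \eqref{eq:bfgs} with the pairs $(z^k,H_jz^k)$. For $j\in J$, substitution in \eqref{eq:bfgs} shows that
\begin{equation}\label{eq:w}
\Pi B_j^k\Pi=T_j+w_j^k(w_j^k)^T,\qquad w_j^0=\nu_j,\qquad w_j^{k+1}=\Phi_j(w_j^k,z^k),
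\end{equation}
where
\[
\Phi_j(w,z)=\frac{hw-tT_jz}{\sqrt{h(h+t^2)}},\qquad h=\|T_jz\|^2,\quad t=w^Tz.
\]
The map $\Phi_j$ is continuous where $h>0$, odd in $w$ and even in $z$. It satisfies
\begin{equation}\label{eq:Phi}
z^T\Phi_j(w,z)=0,\qquad \|\Phi_j(w,z)\|\le\|w\|+1,\qquad \nu_j^T\Phi_j(w,z)=\sqrt{\frac h{h+t^2}}\;\nu_j^Tw.
\end{equation}
In particular, $\nu_j^Tw_j^k\ne0$ for all $k$.

\begin{lemma}\label{lem:real}
Suppose that the vectors $w_j^k$ are bounded. Let $j_k\in J$ and $w^k=w_{j_k}^k$, and suppose that
\[
c_k:=|(w^k)^Tz^k|\,|(w^k)^Tz^{k+1}|>0\quad\text{for all }k.
\]
Put $c_0'=1$ and $c_{k+1}'=|(w^k)^Tz^{k+1}|/\|w^k\|$. Then there are finite convex functions $g_j$, a point $x^0$ and $\epsilon>0$ such that every $F_j$ is strongly convex with minimizer $0$, Algorithm 1 takes unit steps, $x^k\to0$, and
\[
\|x^{k+1}\|\ge\tfrac\epsilon2\min\{c_k,c_k'\}\,\|x^k\|>0.
\]
\end{lemma}

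\begin{proof}
\emph{The iterates.} Changing the signs of $z^1,z^2,\dots$ in turn, we may assume that $(w^k)^Tz^k$ and $(w^k)^Tz^{k+1}$ have the same sign. Let $\Gamma=\sup_{j,k}\|w_j^k\|^2$, $R=2\Gamma+3$ and $\epsilon=1/(3R+3)<1/4$. Define
\[
r_k=\epsilon\min\{c_k,c_k'\}\le\epsilon,\qquad l_0=1,\qquad l_{k+1}=r_kl_k,\qquad x^k=\sum_{i\ge k}l_iz^i.
\]
Then $s^k=-l_kz^k$, $\sum_{i\ge k}l_i\le\frac43l_k$, and $\frac23l_k\le\|x^k\|\le\frac43l_k$. This gives the stated inequality. It remains to make $\{x^k\}$ the sequence of Algorithm 1.

\emph{The functions.} Put $v^0=z^0/\epsilon$ and $v^{k+1}=l_k\big((w^k)^Tz^k\big)w^k$. The definition of $r_k$ gives
\begin{equation}\label{eq:vk}
(v^k)^Tz^k\ge\frac{l_k}\epsilon,\qquad (v^k)^Tz^k=c_k'\|v^k\|\ge\frac{r_k\|v^k\|}\epsilon,\qquad \|v^{k+1}\|\le\Gamma l_k.
\end{equation}
For $j\in J$, let $\gamma_{j,k}=R$ if $j=j_k$ and $\gamma_{j,k}=2R$ otherwise. Define
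\[
\ell_{j,k}(x)=\gamma_{j,k}l_k^2+(v^k-x^k)^T(x-x^k),\qquad \psi_j=\sup_k\ell_{j,k}.
\]
The coefficients of $\ell_{j,k}$ tend to zero, so $\psi_j$ is finite, convex and nonnegative. If $i>k$, then $\|x^i-x^k+l_kz^k\|\le\frac43r_kl_k$, and \eqref{eq:vk} yields
\[
\ell_{j,k}(x^i)\le(2R+2)l_k^2-\big(1-\tfrac43\epsilon\big)l_k(v^k)^Tz^k\le\Big(2R+2-\frac2{3\epsilon}\Big)l_k^2=0.
\]
If $i<k$, then $\|v^k-x^k\|\le(\Gamma+1)l_i$ and $\|x^i-x^k\|\le\frac43l_i$, so
\[
\ell_{j,k}(x^i)\le\big(2R\epsilon^2+\tfrac43(\Gamma+1)\big)l_i^2\le Rl_i^2.
\]
These two estimates show that
\begin{equation}\label{eq:psi}
\psi_j(x^k)=\gamma_{j,k}l_k^2,\qquad v^k-x^k\in\partial\psi_j(x^k),\qquad \psi_j(0)=0.
\end{equation}
With a large constant $\Theta$, set
\[
g_j(x)=
\begin{cases}
\frac12(\nu_j^Tx)^2+\psi_j(x)+\Theta\|x-\Pi x\|+\|x-\Pi x\|^2,& j\in J,\\[2pt]
\Theta\|x\|+\|x\|^2,& j\notin J.
\end{cases}
\]
The quadratic part of each $F_j$ is positive definite, and $F_j\ge0=F_j(0)$. For $j\in J$ we have $F_j=\frac12\|\cdot\|^2+\psi_j$ on $V$.

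\emph{The subproblem at $x^k$.} Note that $\|B_j^k\|\le n+k\|H_j\|$ and $(k+1)l_k\le1$. Let $j=j_k$. By \eqref{eq:psi}, $\partial Q_j(s^k)$ contains
\[
\xi^k=H_jx^k+B_j^ks^k+\nu_j\nu_j^Tx^{k+1}+v^{k+1}-x^{k+1}
\]
plus every vector of $V^\perp$ of norm at most $\Theta$. By \eqref{eq:w}, $\Pi\xi^k=\big((w^k)^Ts^k\big)w^k+v^{k+1}=0$. The sequence $\xi^k$ is bounded and does not depend on $\Theta$. So, for large $\Theta$, the vector $s^k$ minimizes $Q_{j_k}$ for every $k$. It is the only minimizer because $B_{j_k}^k\succ0$, and hence $Q_{j_k}(s^k)<0$.

For every $j\in J$,
\begin{equation}\label{eq:Qs}
Q_j(s^k)=F_j(x^{k+1})-F_j(x^k)+\tfrac12\big((w_j^k)^Ts^k\big)^2.
\end{equation}
Together with \eqref{eq:psi}, this gives $Q_{j_k}(s^k)\ge-(R+1)l_k^2$ and
\[
Q_j(s^k)-Q_{j_k}(s^k)\le\big(R\epsilon^2-R+\tfrac12\Gamma\big)l_k^2<0,\qquad j\in J\setminus\{j_k\}.
\]
For $j\notin J$ we use $\|x^k\|-\|x^{k+1}\|\ge l_k/3$. Both $Q_j(s^k)$ and $F_j(x^{k+1})-F_j(x^k)$ are at most $(M-\Theta/3)l_k$, with $M$ independent of $k$ and $\Theta$. For large $\Theta$ this is at most $-(R+1)l_k^2$.

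Thus $\max_jQ_j(s^k)=Q_{j_k}(s^k)=\min Q_{j_k}$, so $s^k$ is the unique solution of \eqref{eq:sub}. By \eqref{eq:Qs} and the last estimate, $F(x^{k+1})\preceq F(x^k)+\theta_k\one$. The unit step is therefore accepted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
In each case below we specify $V$, $J$, a periodic sequence of unit vectors $a_k\in V$ in which every $\nu_j$ occurs, and unit vectors $\bar w_j\in V\cap\nu_j^\perp$. We then choose $z^0,z^1,\dots$ successively so that
\begin{enumerate}
\item[(1)] $\|z^k-a_k\|<1/(k+1)$;
\item[(2)] if $a_k=\nu_j$, the distance from $w_j^{k+1}$ to $\{\bar w_j,-\bar w_j\}$ is less than $1/(k+1)$;
\item[(3)] for all $j\in J$, the vector $z^k$ is not parallel to $\nu_j$, and is not orthogonal to $w_j^k$ or (if $k\ge1$) to $w_j^{k-1}$.
\end{enumerate}
This is possible. Indeed, if $\nu_j^Tw\ne0$, then
\[
\Phi_j(w,\ \nu_j\cos\sigma+\bar w_j\sin\sigma)\to-\operatorname{sign}(\nu_j^Tw)\,\bar w_j\quad\text{as }\sigma\downarrow0.
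\]
So (1) and (2) hold on a nonempty open subset of the unit sphere of $V$, whereas (3) excludes a nowhere dense set. By (2), periodicity and \eqref{eq:Phi}, the vectors $w_j^k$ are bounded. By (3), $c_k>0$ for every choice of the indices $j_k$. Hence Lemma~\ref{lem:real} applies, and the limit $0$ is regular by Proposition~\ref{prop:reg}(a). Since $c_{k+1}'\ge c_k/\|w^k\|^2$, part (a) only requires $\liminf_kc_k>0$.

We renumber the objectives as convenient, and use the fact that a real vector space is not a union of two proper subspaces.

\emph{Part (a), when Definition~\ref{def:nested}(i) fails.} Let $N_1,N_2$ be incomparable and of codimension at least two. Choose unit vectors $\nu_1\in N_1\setminus N_2$ and $\nu_2\in N_2\setminus N_1$. Let $V$ be spanned by them and by a vector outside $(N_1+\R\nu_2)\cup(N_2+\R\nu_1)$. Then $\dim V=3$ and $V\cap N_j=\R\nu_j$ for $j\in J=\{1,2\}$. Take period four, with $a_0=\nu_1$, $a_2=\nu_2$, and any three of $a_0,\dots,a_3$ linearly independent.

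Whenever $a_k=\nu_j$, set $j_{k+1}=j_{k+2}=j$; the index $j_0$ is arbitrary. Choose $\bar w_j$ in the plane $V\cap\nu_j^\perp$, not parallel to $T_ja_{k+1}$ and not orthogonal to $a_{k+1}$ or $a_{k+2}$. Then $\tilde w_j=\Phi_j(\bar w_j,a_{k+1})$ is nonzero. By \eqref{eq:Phi} it is orthogonal to $a_k$ and $a_{k+1}$, and hence to neither $a_{k+2}$ nor $a_{k+3}$. Along the indices $k$ with $a_k=\nu_j$ we obtain
\[
c_{k+1}\to|\bar w_j^Ta_{k+1}|\,|\bar w_j^Ta_{k+2}|>0,\qquad c_{k+2}\to|\tilde w_j^Ta_{k+2}|\,|\tilde w_j^Ta_{k+3}|>0.
\]
This covers all residues modulo four.

\emph{Part (a), when (i) holds and (ii) fails.} Let $N_1,N_2,N_3$ be pairwise incomparable. By (i) we may assume that $N_3$ is a hyperplane. Choose unit vectors $\nu_1\in N_1\setminus(N_2\cup N_3)$ and $\nu_2\in N_2\setminus(N_1\cup N_3)$, and let $V$ be their span. The sets $V\cap N_j=\R\nu_j$, $j\in J=\{1,2,3\}$, are three distinct lines. Take period three with $(a_0,a_1,a_2)=(\nu_1,\nu_2,\nu_3)$, and set $j_{k+1}=j$ whenever $a_k=\nu_j$. In the plane $V$, the normal $\bar w_j$ of $\nu_j$ is orthogonal to neither of the other two lines. So $c_{k+1}\to|\bar w_j^Ta_{k+1}|\,|\bar w_j^Ta_{k+2}|>0$ along these indices, which proves (a).

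\emph{Part (b).} Let $\{0\}\ne N_1\ne\R^n$ and $J=\{1\}$. Let $V$ be spanned by a unit vector $\nu_1\in N_1$ and a vector outside $N_1$. Take period three, with $a_0=\nu_1$ and $a_0,a_1,a_2$ pairwise nonparallel. Along $k\equiv1\pmod 3$ we have $c_k\to|\bar w_1^Ta_1|\,|\bar w_1^Ta_2|>0$. Moreover, $w^{k-1}$ is orthogonal to $z^{k-2}$ by \eqref{eq:Phi}, and $z^{k-2}\to a_2$. Hence $c_k'\to\sqrt{1-(a_1^Ta_2)^2}>0$, and Lemma~\ref{lem:real} gives (b).
\end{proof}

\section{Conclusions}

We have replaced the strong convexity, eigenvalue and Dennis--Mor\'e hypotheses in the analysis of NPQNA by conditions on the problem and the initial matrices. For Hessians with constant null spaces, the method converges globally, and it converges R-linearly to regular limits. Started from the identity, it is guaranteed to be R-superlinear exactly for almost nested null spaces. With matched initial matrices it is R-superlinear for all null spaces, and Q-superlinear if the Hessians are H\"older continuous.

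The rates are asymptotic, and those for BFGS do not cover irregular limits or null spaces that vary with $x$. The examples of Section 6 use specially constructed nonsmooth terms. We do not know whether the same obstruction can occur for smooth problems or for polyhedral $g_j$.

\end{document}
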